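# Approximating the Optimal Strategy to Commit To When Uncertain Payoffs Are Linked

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Stackelberg leader may know the follower's payoffs only up to ranges, and one unknown quantity may affect several payoffs. Letchford, Conitzer, and Munagala showed that with arbitrary links of this kind, the leader's best worst-case utility cannot be approximated at all unless P = NP. They left the case without links open. We ask which links cause the difficulty. First, suppose that leader utilities are nonnegative and that every link stays within one follower action. We give a polynomial-time approximation whose factor is the rank of the leader's payoff matrix. It also handles links within single leader actions, if together they reach a constant number of follower actions. Even without links, a factor of $(d+k)^{1-\epsilon}$ is NP-hard in $d\times k$ games, so this settles the open case. Second, one link across both rows and columns rules out every approximation factor unless P = NP. This holds even if all payoffs are known except for two, which are known to be equal. With many such pairs, the problem is $\exists\mathbb R$-complete.

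## 1 Introduction

In a Stackelberg game, a leader announces a mixed strategy and a follower best-responds to it. If the leader knows the follower's payoffs, she can find an optimal announcement by linear programming [6]. Often she knows only a range for each payoff, and wants a strategy that does well throughout these ranges. She may also know that certain payoffs move together. For instance, an attacker may face the same unknown penalty wherever he is caught.

To see what such knowledge changes, consider the following game. The leader chooses the row, and her payoff is listed first. The follower knows $c$, whereas the leader knows only that $c\in[0,2]$.

| | L | C | R |
|---|---|---|---|
| U | $(1,0)$ | $(0,c)$ | $(1,-2)$ |
| D | $(0,0)$ | $(0,-1)$ | $(0,c)$ |

**Fig. 1.** A game with one link

The leader wants to play U as often as she can without provoking C. Suppose she plays U and D in the ratio $1:s$. The follower's utilities for L, C and R are then proportional to $0$, $c-s$ and $cs-2$.

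If the two occurrences of $c$ varied independently, she would need $s\ge2$, for a utility of $1/3$. Because they are linked, any type that is tempted by C is also tempted by R, provided that $s\ge\sqrt2$: in that case, $c>s$ implies $cs-2\ge c-s$. If $s<\sqrt2$, a type with $c$ just above $s$ plays C. Her optimal utility is therefore $\sqrt2-1$. The link has helped her, but it has also made her problem nonlinear. No mixed integer linear program with rational data has this optimal value.

Letchford, Conitzer, and Munagala [12] introduced this model. They proved that the problem with independent ranges is NP-hard, and asked whether it can be approximated. They also proved that the problem with links is completely inapproximable, using many unknowns that each occur in many entries. Later work on ranges includes algorithms for security games [10] and a mixed integer program for extensive-form games [11]. Gan, Han, Wu, and Xu [7] study a follower who may choose any response within $\delta$ of optimal, which amounts to independent ranges of equal width. They give a quasi-polynomial additive approximation scheme, and their hardness reduction has a multiplicative gap approaching 2. We know of no stronger published gap for independent ranges, and of no earlier multiplicative guarantee for general games.

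It does not seem to have been asked *which* links a computationally bounded leader can afford to take into account. We show that the answer depends on where the linked entries lie in the matrix.

- Links within a column can be used in any number. For nonnegative leader utilities, the best polynomial-time factor is essentially linear in the number of actions, just as it is without links.
- Links within a row allow the same factor while they reach a constant number of columns in total. Without this bound they rule out approximation, although the problem stays in NP.
- A single link like the one in Figure 1 rules out approximation. Many such links make the problem as hard as solving polynomial equations over the reals.

The negative statements about approximation assume P $\ne$ NP.

Section 2 gives the model and the tools that we use. Section 3 presents the approximation algorithm. Section 4 gives the hardness results, with full proofs in the appendices.

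## 2 Preliminaries

### 2.1 Notation and definitions

The leader has $d$ actions (rows) and the follower has $k$ actions (columns). All input numbers are rational and written in binary. The leader's payoff matrix $U$ is known, nonnegative and nonzero. Its rank is $\rho\le\min(d,k)$. For a mixed strategy $\sigma$, let $u_j(\sigma)=\sigma^\top Ue_j$ be her utility when column $j$ is played.

There are $m$ *symbols* $c_1,\dots,c_m$, and a *type* is a vector $c\in[0,1]^m$. (Other ranges can be rescaled.) The follower's payoff matrix is $B+\sum_s c_sB^s$, where $B,B^1,\dots,B^m$ are known. We write $f_j(\sigma,c)$ for his utility from column $j$. He plays a best response $\mathrm{BR}(c,\sigma)$, breaking ties in the leader's favor. The leader maximizes

$$W(\sigma)=\min_{c}\,u_{\mathrm{BR}(c,\sigma)}(\sigma).$$

The tie-breaking rule makes $W$ upper semicontinuous, so its maximum OPT is attained. Following [12], we call this problem WOLRT (worst-case optimization for linked range types). The case in which each symbol occurs in just one entry is WORT. A problem is *completely inapproximable* if it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}=0$.

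We distinguish three kinds of symbols.

- A symbol is *vertical* if all the entries in which it occurs lie in one column.
- It is *horizontal* if it is not vertical and all these entries lie in one row.
- Otherwise, it is *diagonal*.

A column is *coupled* if a horizontal or diagonal symbol occurs in it. The number of coupled columns is $b$.

### 2.2 Known results and techniques

With independent ranges, whether a column can be played is decided by comparing its highest possible utility with the lowest possible utilities of the other columns (see, *e.g.*, [11]). With links, we must compare it with mixtures of columns. Let $\Delta(S)$ denote the distributions on a set $S$ of columns, and let $[x]_+=\max(x,0)$. For a distribution $y$ on columns, define

$$\phi_{j,y}(\sigma)=\max_c\Big(f_j(\sigma,c)-\sum_g y(g)f_g(\sigma,c)\Big)=\sigma^\top B(e_j-y)+\sum_s\big[\sigma^\top B^s(e_j-y)\big]_+ .$$

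We say that $y$ *dominates $j$ at $\sigma$* if $\phi_{j,y}(\sigma)\le0$. If either $y$ or $\sigma$ is fixed, this condition can be written in a linear program for the other, with one auxiliary variable per symbol.

Call $S$ *sufficient at $\sigma$* if, for every type, it contains a best response to $\sigma$. By the tie-breaking rule, this implies $W(\sigma)\ge\min_{j\in S}u_j(\sigma)$. Moreover, $W(\sigma)\ge v$ if and only if the set

$$G(\sigma,v)=\{j:u_j(\sigma)\ge v\}$$

is sufficient at $\sigma$. The usual minimax argument for dominance gives the following.

**Lemma 1.** *A nonempty set $S$ is sufficient at $\sigma$ if and only if every $j\notin S$ is dominated at $\sigma$ by some $y\in\Delta(S)$.*

*Proof.* Sufficiency says that $\max_c\min_{y\in\Delta(S)}(f_j-\sum_gy(g)f_g)\le0$ for every $j\notin S$. The expression is affine in $c$ and in $y$, so the maximum and minimum can be exchanged. ∎

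Since $W(\sigma)$ is one of the $k$ numbers $u_j(\sigma)$, Lemma 1 lets us evaluate it in polynomial time.

The role of independence in our results has a counterpart in robust Markov decision processes, where rectangular uncertainty sets are tractable and general ones are hard [17]. Here even the independent case is NP-hard, and the distinction appears in approximability.

### 2.3 Visualization

Fix $\sigma$ and plot the vector $(f_1,\dots,f_k)$ as the type varies. The resulting set is a sum of line segments, one per symbol. The leader must keep it out of the regions where an undesirable column beats every desirable one. A dominating mixture is a separating hyperplane.

A vertical symbol contributes a segment parallel to an axis. A horizontal symbol contributes a slanted segment, whose length depends on $\sigma$ but whose direction does not. In both cases, finitely many separating hyperplanes suffice for all $\sigma$. A diagonal symbol can contribute a segment that *rotates* as $\sigma$ changes. This is the source of the square root in Figure 1.

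## 3 Approximating worst-case optimal strategies

In this section there are no diagonal symbols. The leader has to decide which columns to tolerate and how to dominate the others. We enumerate the possibilities for the second decision and make the first one greedily.

A *plan* assigns a distribution $y^j$ on columns to every column $j$. It *certifies* $(\sigma,v)$ if, for every $j\notin G(\sigma,v)$, the distribution $y^j$ is supported on $G(\sigma,v)$ and dominates $j$ at $\sigma$. For a fixed plan, define the polytope

$$P(S)=\{\sigma:\ \phi_{j,y^j}(\sigma)\le0\text{ for all }j\notin S\}.$$

> **ELIMINATE**
>
> 1. Construct the list of plans in Lemma 2.
> 2. For each plan, let $S$ be the set of all columns. While $S$ and $P(S)$ are nonempty:
>    - (a) Record a strategy that maximizes $\min_{j\in S}u_j(\sigma)$ over $P(S)$.
>    - (b) Remove from $S$ a column $j$ for which $\max_{\sigma\in P(S)}u_j(\sigma)$ is smallest.
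> 3. Return a recorded strategy with the largest value of $W$.

**Step (1).** If all symbols are vertical, only $k$ plans are needed. We guess the tolerated column whose lowest possible follower utility is highest, and use it against every column that is not tolerated. The next lemma extends this to horizontal symbols.

**Lemma 2.** *Without diagonal symbols, there is a list of at most $\big(k(m+b+1)^b\big)^{b+1}$ plans such that every $(\sigma,v)$ with $W(\sigma)\ge v$ is certified by one of them. Each plan has bit length polynomial in the input size. The list can be constructed in time polynomial in this bound and the input size.*

The proof is in Appendix A.

**Step (2).** The loop will reach a point at which each remaining column is good for the leader *somewhere* in $P(S)$. We need one strategy at which all of them are reasonably good.

**Lemma 3.** *Let $P$ be a nonempty polytope of leader strategies and $S$ a nonempty set of columns. If $\max_{\sigma\in P}u_j(\sigma)\ge v>0$ for all $j\in S$, then*

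$$\max_{\sigma\in P}\min_{j\in S}u_j(\sigma)\ge v/\rho .$$

*Proof.* By the minimax theorem, the left side equals $\max_{\sigma\in P}\sigma^\top Uz$ for some $z\in\Delta(S)$. Consider the vectors $z'\ge0$ supported on $S$ with $Uz'=Uz$. They form a bounded polyhedron, because the columns of $U$ in $S$ are nonnegative and nonzero. Choose a vertex $z'$ that maximizes the sum of the coordinates. This sum is at least 1, and $z'$ has at most $\rho$ nonzero coordinates. Hence $z'(j)\ge1/\rho$ for some $j\in S$. By nonnegativity, $\sigma^\top Uz=\sigma^\top Uz'\ge u_j(\sigma)/\rho$ for every $\sigma$. Maximizing over $P$ gives the claim. ∎

**Theorem 1.** *For WOLRT without diagonal symbols,* ELIMINATE *returns a strategy with $W(\sigma)\ge\mathrm{OPT}/\rho$. It runs in polynomial time for every fixed $b$. In particular, there is a polynomial-time factor-$\min(d,k)$ approximation for WORT, and for WOLRT with only vertical symbols.*

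*Proof.* We may assume that $v=\mathrm{OPT}>0$. Let $\sigma^*$ be optimal, let $G=G(\sigma^*,v)$, and consider a plan that certifies $(\sigma^*,v)$. As long as $S\supseteq G$, we have $\sigma^*\in P(S)$. Since $G$ is nonempty, the loop therefore continues until Step (2b) first selects some $j\in G$.

In that iteration, $\max_{P(S)}u_j\ge u_j(\sigma^*)\ge v$. Since $j$ has the smallest such maximum, Lemma 3 applies. The strategy $\sigma$ recorded in this iteration thus has $u_i(\sigma)\ge v/\rho$ for all $i\in S$. Every $i\notin S$ is dominated at $\sigma$ by $y^i$, which is supported on $G\subseteq S$. So $S$ is sufficient at $\sigma$, and $W(\sigma)\ge v/\rho$.

Each plan requires $O(k^2)$ linear programs and at most $k$ evaluations of $W$. ∎

Lemma 2 also has a consequence when $b$ is unbounded.

**Proposition 1.** *Without diagonal symbols, some optimal strategy is rational and has polynomial bit length. Hence deciding whether $\mathrm{OPT}\ge v$ is in NP.*

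*Proof.* Take an optimal $\sigma^*$, let $G=G(\sigma^*,\mathrm{OPT})$, and take a certifying plan from Lemma 2. Maximizing $\min_{j\in G}u_j$ over $P(G)$ is a linear program of polynomial size, for which $\sigma^*$ is feasible. The set $G$ is sufficient throughout $P(G)$, so every optimal solution of this program is an optimal strategy. ∎

## 4 Limits of approximation

Theorem 1 has a large factor, bounds the number of coupled columns, and excludes diagonal symbols. We consider these three limitations in turn.

### 4.1 Optimizing without links

**Theorem 2.** *For every constant $\epsilon>0$, it is NP-hard to approximate WORT within a factor of $(d+k)^{1-\epsilon}$. This holds even if all leader utilities are 0 or 1 and every range is $[-2,-1]$, $[-1,0]$ or $[0,1]$.*

The reduction forces $\sigma$ to satisfy a system of linear equations, and makes $W(\sigma)$ equal to the smallest positive probability in $\sigma$. The leader must then find a sparse solution of the system. The game is described in Appendix B and the system in Appendix C.

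Theorems 1 and 2 also apply to the robust Stackelberg equilibria of [7]. There, follower utilities $f_j(\sigma)$ are known, and for a given $\delta>0$ the leader receives

$$\min\{u_j(\sigma): f_j(\sigma)>\max_if_i(\sigma)-\delta\}.$$

This equals $W(\sigma)$ if each payoff $x$ is replaced by the range $[x,x+\delta]$. Indeed, a column that satisfies the strict inequality is the unique best response when only its payoffs are raised. If any other column is a best response, then so is a column maximizing $f_i(\sigma)$.

Their problem therefore has a factor-$\rho$ approximation. Applying $x\mapsto1+\delta x$ to the endpoints in Theorem 2 shows that a factor of $(d+k)^{1-\epsilon}$ is NP-hard for every fixed rational $\delta\in(0,1/2]$, with payoffs in $[0,1]$.

### 4.2 Optimizing with links within rows

**Theorem 3.** *WOLRT is completely inapproximable in each of the following cases:*

*(a) every symbol is horizontal and occurs in exactly two entries;*

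*(b) there is only one symbol, and it is horizontal.*

Both reductions are from EXACT-COVER, and use links to force variables to be 0 or 1. They show that the bound on $b$ in Theorem 1 cannot be replaced by a bound on the size of each link, or by a bound on the number of links.

### 4.3 Optimizing with links across rows and columns

**Theorem 4.** *WOLRT is completely inapproximable even if all follower payoffs are known except for two entries, which equal the same diagonal symbol.*

Here $m=1$ and $b=2$. If the two entries varied independently, Theorem 1 would apply. As in Figure 1, the link imposes one nonconvex constraint $w\le s^2$. We use this constraint to make many variables integral at once, an idea from the hardness proofs for low-rank quadratic programs by Pardalos and Vavasis [14] and Matsui [13]. The reduction uses payoffs of exponential magnitude and polynomial bit length.

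For an unrestricted number of links, we can determine the complexity exactly. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to deciding existential sentences about polynomial equations and inequalities over the reals.

**Theorem 5.** *Deciding whether $\mathrm{OPT}\ge v$ in WOLRT is $\exists\mathbb R$-complete. Distinguishing $\mathrm{OPT}=1$ from $\mathrm{OPT}=0$ is $\exists\mathbb R$-hard even if the unknown entries form disjoint pairs of equal entries. With two such pairs, there is a game in which $\mathrm{OPT}=1$ but every rational strategy has $W(\sigma)=0$.*

The proofs of Theorems 3–5 appear in Appendix B.

## 5 Conclusion

We asked which dependencies among uncertain follower payoffs a leader can use efficiently. Arbitrary links within columns allow a factor-$\rho$ approximation, as do links within rows that reach a constant number of columns. Unless P = NP, the exponent in this factor cannot be improved, even without links. In contrast, one link across both rows and columns makes it NP-hard to determine whether any positive utility can be guaranteed.

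Several questions remain. We do not know whether Theorem 1 can be achieved in time $g(b)$ times a fixed polynomial, for some function $g$. It would also be useful to identify structured games, such as classes of security games, in which diagonal links can be handled.

# APPENDIX

## A Omitted proof from Section 3

**Proof of Lemma 2.** For a horizontal symbol $s$, let $w_s\in\mathbb Q^k$ be the nonzero row of $B^s$. For each column $j$, the hyperplanes $w_s\cdot y=w_s(j)$ cut the simplex of distributions on columns into closed polyhedral cells. Let $Y_j$ be the set of vertices of these cells. These vertices have polynomial bit length. For all uncoupled $j$ the set $Y_j$ is the same, since $w_s(j)=0$.

Our list consists of the plans that have $y^j\in Y_j$ for all $j$ and use one common vertex for all uncoupled columns.

*The list suffices.* Suppose that $W(\sigma)\ge v$. Let $G=G(\sigma,v)$, fix $j\notin G$, and consider $\phi_{j,y}(\sigma)$ as a function of $y\in\Delta(G)$.

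- A vertical symbol in column $j$ contributes a constant, since $y(j)=0$.
- A vertical symbol in another column $g$ contributes a constant multiple of $y(g)$.
- A horizontal symbol in row $a$ contributes $\sigma(a)[w_s(j)-w_s\cdot y]_+$.

The function is therefore affine on the intersection of each cell with $\Delta(G)$. This intersection is a face of the cell, so the minimum is attained in $Y_j\cap\Delta(G)$. By Lemma 1, the minimum is at most 0.

If $j\notin G$ is uncoupled, it shares no symbol with $G$. Then

$$\phi_{j,y}(\sigma)=\max_cf_j(\sigma,c)-\min_c\sum_gy(g)f_g(\sigma,c).$$

The second term does not depend on $j$, so one minimizer serves all these columns.

*The list is short.* A vertex has at most one uncoupled column in its support. Otherwise we could shift probability in either direction between two such columns without leaving the cell. So every vertex lies in a face of the simplex spanned by the coupled columns and at most one other column. There are at most $k$ maximal such faces, each of dimension at most $b$. Within one of them, a vertex is determined by as many hyperplanes as the dimension, chosen from at most $m$ cuts and $b+1$ facets. Hence $|Y_j|\le k(m+b+1)^b$, and $Y_j$ can be enumerated by solving linear systems. A plan consists of at most $b+1$ choices of a vertex. ∎

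## B Omitted proofs from Section 4

### B.1 Independent ranges

We use the following auxiliary lemma, proved in Appendix C.

**Lemma 4.** *For every constant $\epsilon>0$, a 3SAT formula can be converted in polynomial time into an integer $N$, at least the size of the formula, and a matrix $M$ with entries in $\{0,\pm1\}$ and at most $N$ rows and columns, such that:*

- *if the formula is satisfiable, then $Mx=0$ has a nonzero 0/1 solution with at most $N^\epsilon$ ones;*
- *otherwise, every nonzero solution $x\ge0$ has at least $N^{1-\epsilon}$ nonzero coordinates.*

**Proof of Theorem 2.** The leader has one action for each variable of the system $Mx=0$. The follower has the following columns.

- A column $O$, with leader utility 1 and range $[0,1]$ in every row.
- For each equation $e$ and sign $\xi=\pm1$, a column with leader utility 0 and range $[\xi M_{ea}-1,\ \xi M_{ea}]$ in row $a$.
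- For each variable $i$, a column with leader utility 1 and range $[0,1]$ in row $i$, and with leader utility 0 and range $[-1,0]$ in the other rows.

Fix $\sigma$. All lower endpoints are at most 0. So a column whose highest possible utility is positive is played by the type that has this column at its upper endpoints and all others at their lower endpoints. If a column whose highest possible utility is at most 0 is a best response, then so is $O$, which gives the leader 1. Therefore

$$W(\sigma)=\begin{cases}\min\{\sigma(i):\sigma(i)>0\}&\text{if }M\sigma=0,\\0&\text{otherwise.}\end{cases}$$

If the formula is satisfiable, normalizing the 0/1 solution gives $\mathrm{OPT}\ge N^{-\epsilon}$. Otherwise, $\mathrm{OPT}\le N^{-(1-\epsilon)}$. Since $d+k\le4N+1$, the gap $N^{1-2\epsilon}$ exceeds $(d+k)^{1-3\epsilon}$ when $\epsilon<1/3$ and $N$ is large. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

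### B.2 A common construction for linked ranges

Let $Q$ be a polytope in nonnegative variables $z_1,\dots,z_r$. We require its description to include an upper bound on each variable, and write each equation as two inequalities. The game has rows $0,1,\dots,r$. A strategy with $\sigma(0)>0$ represents the point $z_i=\sigma(i)/\sigma(0)$, and we put $z_0=1$.

We specify a column by an affine function of $z$. The constant term is the follower's payoff in row 0, and the coefficient of $z_i$ is his payoff in row $i$. His utility is then $\sigma(0)$ times the function. Every column is either *good* or *bad*, giving the leader 1 or 0, respectively, in all rows. Thus $W(\sigma)=0$ if, for some type, a bad column strictly beats all good columns. Otherwise $W(\sigma)=1$.

We always include a good column with function 0. For each inequality $g(z)\le0$ defining $Q$, we include a bad column with function $g$. All symbols will have ranges starting at 0, and all entries of good columns will be nonpositive when the symbols are 0.

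The all-zero type then shows that $W(\sigma)=0$ unless $\sigma$ represents a point of $Q$. (If $\sigma(0)=0$, the column of some upper bound has positive utility.) At points of $Q$, the inequality columns never beat the zero column, and we can ignore them.

A *test* consists of one bad column and one good column, with a symbol that occurs nowhere else. It *passes* at $z$ if

$$f_{\rm bad}\le\max(0,f_{\rm good})$$

for every value of its symbol. If we add only tests, then $W(\sigma)=1$ exactly when $\sigma$ represents a point of $Q$ at which all tests pass. Indeed, if they all pass, no bad column beats all good ones. If one fails, give its symbol a value at which it fails and set the other symbols to 0.

An instance of EXACT-COVER consists of subsets $S_1,\dots,S_n$ of a nonempty set. Its *cover constraints* are $0\le x_i\le1$ and $\sum_{i:e\in S_i}x_i=1$ for every element $e$. It is NP-hard to decide whether they have an integral solution.

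**Proof of Theorem 3.** (a) Let $Q$ be given by the cover constraints. For each $i$, add the test

$$f_{\rm bad}=c_i-x_i,\qquad f_{\rm good}=2c_i-3x_i,\qquad c_i\in[0,1].$$

Its symbol occurs in two entries of row 0. The test fails exactly when some $c_i\in[0,1]$ satisfies $x_i<c_i<2x_i$, that is, when $0<x_i<1$. So $\mathrm{OPT}=1$ if an exact cover exists, and $\mathrm{OPT}=0$ otherwise.

(b) Add variables $\bar x_i\in[0,1]$ with $x_i+\bar x_i=1$ to the cover constraints. Use one symbol $c\in[0,n]$, and let $\ell_i=2ic-i^2$. For each $i$, add a bad column $\ell_i$ and two good columns $\ell_i-x_i$ and $\ell_i-\bar x_i$. The symbol occurs only in row 0.

If $x$ is integral, each of these bad columns ties with a good column for every $c$. If $0<x_i<1$, take $c=i$. Then $\ell_i=i^2>0$, while $\ell_j=i^2-(i-j)^2<i^2$ for $j\ne i$. So the bad column $\ell_i$ strictly beats every good column. Again, OPT is 1 if an exact cover exists and 0 otherwise. ∎

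### B.3 Diagonal symbols

**Lemma 5.** *Let $i\ne j$ be rows. Let $A$ and $C$ be linear forms in $z_0,\dots,z_r$ with nonnegative coefficients, where $A$ does not involve $z_i$ and $C$ does not involve $z_j$. Suppose that $0<z_i\le z_j$ and $A/z_i<R$ throughout $Q$. Then the test*

$$f_{\rm bad}=cz_i-A,\qquad f_{\rm good}=cz_j-C,\qquad c\in[0,R]$$

*passes at $z\in Q$ if and only if $Cz_i\le Az_j$. It has exactly two unknown entries, both equal to the diagonal symbol $c$.*

*Proof.* Write the two functions as $z_i(c-A/z_i)$ and $z_j(c-C/z_j)$. If $C/z_j\le A/z_i$, the second is at least the first whenever the first is positive. Otherwise, a value of $c$ slightly above $A/z_i$ makes the first positive and the second negative. The last statement is immediate from the form of the columns. ∎

**Proof of Theorem 4.** Start with the cover constraints, and abbreviate $s_i=\sum_{j<i}4^jx_j$, so that $0\le s_i\le4^i/3$. Add variables $s,p_1,\dots,p_n\in[0,4^{n+1}]$ and constraints

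$$s=\sum_{i=1}^n4^ix_i,\qquad s\ge1,\qquad p_i\ge s_i-\frac{4^i}{3}(1-x_i).$$

This defines $Q$. Let $w$ be the linear form $\sum_i(16^ix_i+2\cdot4^ip_i)$. Add the single test

$$f_{\rm bad}=c-s,\qquad f_{\rm good}=cs-w,\qquad c\in[0,4^{n+2}].$$

By Lemma 5, it passes if and only if $w\le s^2$.

Suppose that $x$ is an exact cover. Then $s\ge4$, and the choice $p_i=x_is_i$ is feasible. Since

$$s^2=\sum_i\big(16^ix_i^2+2\cdot4^ix_is_i\big),$$

this choice gives $w=s^2$. Hence $\mathrm{OPT}=1$.

Conversely, consider any point of $Q$. Averaging the displayed lower bound on $p_i$ and the bound $p_i\ge0$, with weights $x_i$ and $1-x_i$, gives

$$p_i\ge x_is_i-\frac{4^i}{3}x_i(1-x_i).$$

Therefore

$$w-s^2\ge\frac13\sum_i16^ix_i(1-x_i).$$

The test can pass only if $x$ is integral. So if there is no exact cover, $\mathrm{OPT}=0$. ∎

**Proof of Theorem 5.** By Lemma 1, $\mathrm{OPT}\ge v$ if and only if there are distributions $\sigma,y^1,\dots,y^k$ such that each $j$ satisfies one of the following:

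- $u_j(\sigma)\ge v$;
- $\phi_{j,y^j}(\sigma)\le0$, and every $g$ has $y^j(g)=0$ or $u_g(\sigma)\ge v$.

With an auxiliary variable for each term $[\,\cdot\,]_+$, this is an existential sentence of polynomial size. This proves membership.

For hardness, we use the theorem of Abrahamsen, Adamaszek, and Miltzow [1] that the following problem, ETR-INV, is $\exists\mathbb R$-complete. Given equations of the forms $x=1$, $x+y=z$ and $xy=1$, decide whether they have a solution with all variables in $[1/2,2]$.

Let $Q$ consist of these bounds and the linear equations, with two further variables $z_-=1/2$ and $z_+=2$. For each equation $xy=1$, add two tests from Lemma 5, with $R=5$:

- The choice $(z_i,z_j,A,C)=(z_-,\,x,\,y,\,2z_0)$ enforces $1\le xy$.
- The choice $(z_i,z_j,A,C)=(x,\,z_+,\,z_0/2,\,y)$ enforces $xy\le1$.

Then $W(\sigma)=1$ if $\sigma$ represents a solution, and $W(\sigma)=0$ otherwise.

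For the last claim, apply this construction to $x+x=y$ and $xy=1$. The only solution has $x=1/\sqrt2$, which no rational strategy represents. ∎

## C The linear system used in Theorem 2

Hardness of finding sparse solutions has been studied in [2, 3, 4]; see also [8] for recent work on codes and lattices. Our reduction needs a near-linear gap between Boolean and nonnegative real solutions, so we include a proof of that form. It uses locally consistent distributions in the style of [15], the expanders of [9], and gap amplification by substitution in the style of [3].

**The starting problem.** Given a 3SAT formula, use one coordinate over $\mathbb F_2$ for each occurrence of a variable in a clause. For each variable, form a list of two vectors, which write one of its values on all of its occurrences. For each clause, form a list of at most seven vectors, which write its satisfying assignments on its coordinates. All other coordinates are zero. The formula is satisfiable if and only if we can choose one vector from each list so that their sum is zero.

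Fix a large integer constant $t$. Pad with zero coordinates and lists $\{0\}$ to obtain $n$ lists in $\mathbb F_2^n$. Here $n$ is a power of two that is at least $t$, 8, and the size of the formula.

**Hash functions.** Identify $\mathbb F_q^n$ with the polynomials of degree less than $n$, and let $E$ be irreducible of degree $n$ over $\mathbb F_q$. For a *seed* $\alpha\in\mathbb F_q$, define

$$H_\alpha(y)=\big((y^{h^i}\bmod E)(\alpha)\big)_{i=0}^{t-1}\in\Sigma:=\mathbb F_q^t.$$

The *neighbors* of a set $T$ are the pairs $(\alpha,H_\alpha(y))$ with $\alpha\in\mathbb F_q$ and $y\in T$. Guruswami, Umans, and Vadhan [9, Theorem 3.3] prove that every $T$ with $|T|\le h^t$ has at least $(q-(n-1)(h-1)t)|T|$ neighbors. We take

$$h=n^t,\qquad q=n^{t+8},\qquad K=h^t=n^{t^2},\qquad\eta=n^{-6}.$$

Then $|\Sigma|=n^{t^2+8t}$, and

$$\text{every }T\text{ with }|T|\le K\text{ has at least }(1-\eta)q|T|\text{ neighbors.}\tag{1}$$

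Since $h$ and $q$ are powers of two, each $H_\alpha$ is additive, as observed in [5]. The field and $E$ can be constructed in deterministic polynomial time [16]. We apply the $H_\alpha$ to $\mathbb F_2^n\subseteq\mathbb F_q^n$. All random seeds below are uniform and independent.

**Lemma 6.** *Let $\mu$ be a distribution on $\mathbb F_2^n$, and let $\Lambda_\alpha\subseteq\Sigma$ be sets of size at most $K/4$. Draw $y\sim\mu$ independently of $\alpha$, and suppose that $\Pr[H_\alpha(y)\notin\Lambda_\alpha]\le p$. Then there are maps $D_\alpha:\Sigma\to\operatorname{supp}\mu$ with*

$$\Pr[D_\alpha(H_\alpha(y))\ne y]\le\eta+2p.$$

*Proof.* Let $T$ consist of those $y\in\operatorname{supp}\mu$ for which $H_\alpha(y)\in\Lambda_\alpha$ for at least half of the seeds. By Markov's inequality, $\mu(T)\ge1-2p$. Any $K$ elements of $T$ would have at most $qK/4+qK/2$ neighbors, contrary to (1). So $|T|<K$.

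Order $T$ as $y_1,y_2,\dots$ by nonincreasing probability. Let $D_\alpha(x)$ be the first $y_i$ with $H_\alpha(y_i)=x$, or an arbitrary element of the support if there is none. Let $\beta_i$ be the fraction of seeds for which $y_i$ is decoded incorrectly. The first $j$ elements have exactly $q\sum_{i\le j}(1-\beta_i)$ neighbors. Hence (1) gives $\sum_{i\le j}\beta_i\le\eta j$ for every $j$. Summation by parts yields $\sum_i\mu(y_i)\beta_i\le\eta$. Elements outside $T$ contribute at most $2p$. ∎

**The basic system.** Place the lists at the leaves of a complete binary tree. A *table* on a finite set has one nonnegative variable for each element. We require every table to sum to one common variable, called the *mass*. The tables are intended to describe hashes of the sum of the vectors chosen below each node. For all nodes $\nu$ and seeds $\alpha,\gamma$, we have the following.

1. There is a table $P^\nu_\alpha$ on $\Sigma$. There is also a table $P^\nu_{\alpha\gamma}$ on $\Sigma^2$, whose two marginals are $P^\nu_\alpha$ and $P^\nu_\gamma$.
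2. A leaf $\nu$ has a table $X^\nu$ on its list. Its image under $(H_\alpha,H_\gamma)$ is $P^\nu_{\alpha\gamma}$.
3. A node $\nu$ with children $\nu_1,\nu_2$ has a table $R^\nu_\alpha$ on $\Sigma^2$ and a table $R^\nu_{\alpha\gamma}$ on quadruples $(x_1,x_2,w_1,w_2)\in\Sigma^4$. Under the latter table:
   - $(x_1,x_2)$ has marginal $R^\nu_\alpha$, and $(w_1,w_2)$ has marginal $R^\nu_\gamma$;
   - $(x_i,w_i)$ has marginal $P^{\nu_i}_{\alpha\gamma}$ for $i=1,2$;
   - the image $(x_1+x_2,\ w_1+w_2)$ has table $P^\nu_{\alpha\gamma}$.
4. At the root, $P^\nu_\alpha(x)=0$ for all $x\ne0$.

These are homogeneous linear equations with coefficients in $\{0,\pm1\}$. There are $O(nq^2)$ tables, and $O(nq^2|\Sigma|^4)$ variables and equations. If the formula is satisfiable, the hashes of the partial sums give a solution of mass 1 in which every table is a point mass.

**Lemma 7.** *If the formula is unsatisfiable, then in every nonnegative solution of positive mass, some $P^\nu_\alpha$ has more than $K/4$ nonzero entries.*

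*Proof.* Scale the mass to 1, and suppose that every support $\Lambda^\nu_\alpha=\operatorname{supp}P^\nu_\alpha$ has size at most $K/4$. Let $Z_\nu$ be the set of sums obtained by choosing one vector from each list below $\nu$.

We claim that each node $\nu$ of height $j$ has maps $D^\nu_\alpha:\Sigma\to Z_\nu$ with the following property. For random $\alpha,\gamma$ and $(x,w)\sim P^\nu_{\alpha\gamma}$, except with probability at most $e_j=2\eta\cdot23^j$, there is a $y$ with

$$D^\nu_\alpha(x)=D^\nu_\gamma(w)=y,\qquad H_\alpha(y)=x,\qquad H_\gamma(y)=w.\tag{2}$$

At a leaf, apply Lemma 6 to $X^\nu$ with $p=0$, and take a union bound over the two seeds.

At an internal node of height $j$, put $e=e_{j-1}$. Draw $\alpha,\gamma$, and then draw $(x_1,x_2,w_1,w_2)$ from $R^\nu_{\alpha\gamma}$. Define two elements of $Z_\nu$ by

$$y=D^{\nu_1}_\alpha(x_1)+D^{\nu_2}_\alpha(x_2),\qquad y'=D^{\nu_1}_\gamma(w_1)+D^{\nu_2}_\gamma(w_2).$$

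By induction and additivity, except with probability at most $2e$,

$$y=y',\qquad H_\alpha(y)=x_1+x_2,\qquad H_\gamma(y')=w_1+w_2.\tag{3}$$

The law of $y$ given $(\alpha,\gamma)$ depends only on $\alpha$, because $(x_1,x_2)$ has marginal $R^\nu_\alpha$. Call this law $\mu_\alpha$. Likewise, the conditional law of $y'$ is $\mu_\gamma$. By (3), the total variation distance between $\mu_\alpha$ and $\mu_\gamma$ is at most $2e$ on average. We can therefore fix a seed $\gamma_0$ such that $\mu=\mu_{\gamma_0}$ has average distance at most $2e$ from $\mu_\alpha$. Equivalently, the law of $(\alpha,y)$ is within distance $2e$ of the product of the uniform distribution and $\mu$.

We always have $x_1+x_2\in\Lambda^\nu_\alpha$. Together with (3), this shows that Lemma 6 applies to $\mu$ with $p=4e$. Let $D^\nu_\alpha$ be the resulting maps. Their error is at most $\eta+8e$ under the product distribution, and hence at most $\eta+10e$ on $(\alpha,y)$. The same bound holds on $(\gamma,y')$, which has the same law. So (2) fails for $(x_1+x_2,w_1+w_2)$ with probability at most

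$$2e+2(\eta+10e)\le23e.$$

This proves the claim.

At the root, $x=w=0$, and the error is at most $2\eta\cdot23^{\log_2n}\le2\eta n^5=2/n$. Thus $H_\gamma(D^\nu_\alpha(0))=0$ with probability at least $1-2/n$. However, $D^\nu_\alpha(0)$ is independent of $\gamma$, and it is nonzero because the formula is unsatisfiable. For any $y\ne0$, applying (1) to $\{0,y\}$ gives $\Pr_\gamma[H_\gamma(y)=0]\le2\eta$. Since $2\eta<1-2/n$, this is a contradiction. ∎

**Proof of Lemma 4.** Form a tree of copies of the basic system, of depth $t$. Every copy at depth less than $t$ has one child for each of its variables $P^\nu_\alpha(x)$. Add an equation setting the mass of that child equal to that variable. Let $M$ be the matrix of the whole system.

A copy has at most $2nq|\Sigma|=n^{t^2+O(t)}$ children. So the numbers of variables and equations are at most some $N=n^{t^3+O(t^2)}$, where we take $N\ge n^{t^3}$. The implied constants are absolute.

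If the formula is satisfiable, give the root copy mass 1. Use the point-mass solution in each copy of mass 1, and the zero solution in all other copies. Each copy of mass 1 has at most $2nq$ children of mass 1. The resulting 0/1 solution has $O((2nq)^t\,nq^2)=n^{O(t^2)}$ ones.

If the formula is unsatisfiable, consider any nonzero nonnegative solution. The root copy has positive mass, since a copy of mass 0 vanishes together with all of its descendants. By Lemma 7, every copy of positive mass at depth less than $t$ has more than $K/4$ children of positive mass. So at least $(K/4)^t\ge n^{t^3-t}$ variables are nonzero.

For a sufficiently large constant $t$, these two counts are at most $N^\epsilon$ and at least $N^{1-\epsilon}$, respectively. ∎
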